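\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\Ce}{\mathsf{C}_{\mathrm{early}}}
\newcommand{\Cl}{\mathsf{C}_{\mathrm{late}}}
\newcommand{\Ext}{\mathrm{Ext}}

\begin{document}
\title{Arbitrarily Varying Networks:\\ The Worst-Case Price of Leaky Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multicast over an acyclic network in which an omniscient adversary controls $z$ relays. Tian, Jaggi, Bakshi and Kosut showed that the erasure outer bound $r$ is achievable when the source shares an independent, perfectly hidden secret with every node. We determine how far this secrecy can be weakened. The adversary learns a fraction $\lambda<1$ of each relay's secret, through arbitrary functions applied to each secret separately, while the destinations' secrets stay hidden. If the leakage precedes the transmission, the worst-case ratio of capacity to erasure bound is exactly $1/m$, where $m=\min\{z+1,\lfloor 1/(1-\lambda)\rfloor\}$. Polynomial-time codes with negligible secrets achieve $r/m$ in every network, and there are unicast networks in which no code exceeds $(r+m-1)/m$. If the leakage may depend on the transmitted packets, the erasure bound is achievable whenever $\lambda<1/(r+1)$. For every $r$, this fails at $\lambda=1/(r+1)$ in a multicast network with $z=2r$.
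\end{abstract}

\section{Introduction}
Mixing packets inside a network achieves the multicast capacity~\cite{acly,ho}, but it also lets one forged packet contaminate many others. When the adversary controls a bounded number of unit-capacity links, end-to-end codes handle this optimally~\cite{jaggi}. When he controls nodes, linear codes can be suboptimal and cut-set bounds can be loose~\cite{ktt}.

Tian, Jaggi, Bakshi and Kosut~\cite{tjbk} removed this difficulty by letting the source share a short secret with every node. Each relay then checks its inputs before mixing them, and the capacity is the \emph{erasure bound} $r$, the smallest min-cut left after deleting $z$ relays. Their adversary knows the message and all packets, but knows nothing about the secret of any honest node. This is a strong requirement. The secrets are stored in routers, and may themselves have been distributed over a partly observed network (see, \emph{e.g.},~\cite{sl}).

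Two-party authentication with partly known secrets is well understood. One message suffices if less than half of the secret is known~\cite{mw,kr}, and does not suffice beyond that point~\cite{ds,dw}. The impossibility result does not determine a rate, because a relay that cannot identify the authentic packet may forward several candidates, or leave the decision to later nodes. In the other direction, the authentication codes for network coding in~\cite{ab,of}, and the bounds on their key sizes in~\cite{tl}, treat each node's key as either hidden or fully exposed. We know of no earlier capacity bounds for the model of~\cite{tjbk} with partly exposed secrets.

This paper gives matching worst-case bounds. Suppose that a fraction $\lambda<1$ of each relay's secret leaks, separately for each relay, and that the destinations' secrets do not leak. The answer depends on \emph{when} the leakage occurs.

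If it occurs before the transmission, the fraction of the erasure bound that can be guaranteed falls in steps, from $1$ to $1/2$ at $\lambda=1/2$, to $1/3$ at $\lambda=2/3$, and so on. The descent stops at $1/(z+1)$. For instance, against one malicious relay, secrets that are $99\%$ exposed still give half the erasure bound in every acyclic multicast network, whatever its size and depth. To achieve this, honest relays \emph{publish} their secrets after using them.

If the leakage can be chosen after seeing packets, much less is tolerable. Over all networks and all $z$ with erasure bound $r$, the threshold for achieving that bound is exactly $1/(r+1)$.

Several of our tools come from earlier work. Our tickets extend the robust extractor of Kanukurthi and Reyzin~\cite{kr} from lines to polynomials, and part of their analysis uses an inequality of Dodis and Yu~\cite{dy}. Nested tags appear in RIPPLE~\cite{ripple}. Two-source extractors were used against separate leakage in~\cite{ddv}, and processors publish weak sources in the protocols of~\cite{klrz}. Our converses develop the dichotomy behind~\cite{ds,dw}: a tag either says little about the key and is cheap to imitate, or says much and helps to identify it. The factor $z+1$ is also known as the gap between interdiction and robust routing to a single destination~\cite{bno}. The new contributions are the multicast code, which keeps the number of candidates from growing along the network, and the rate converses, which hold for all codes.

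Section~\ref{sec:ex} gives an example, and Section~\ref{sec:model} defines the model. The results are stated in Section~\ref{sec:main}, and the code is described in Section~\ref{sec:code}. Section~\ref{sec:disc} discusses the assumptions. Proofs are in the appendices.

\section{An Illustrative Example}\label{sec:ex}
The source Alice has $n$ parallel links to each of two hubs $a_1,a_2$. Each of $n$ further relays $b_1,\dots,b_n$ has one link from each hub and one link to the destination Bob. The adversary Calvin controls any one relay. The erasure bound is $n-1$.

\subsection{Previous Work}
\textit{Perfect secrets:} With the scheme of~\cite{tjbk}, each $b_j$ discards a forged packet and forwards an authentic one. The capacity is $n-1$.

\textit{Mildly leaky secrets:} If less than half of each secret has leaked in advance, Alice can attach a short string from which $b_j$ derives a fresh key, and which Calvin cannot replace unnoticed~\cite{kr}. The relay can then proceed as before.

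\subsection{Our Model and Scheme Sketch}
Suppose now that half of the secret of each $b_j$ has leaked. We show that a malicious hub can then, with constant probability, present $b_j$ with a second packet that looks as authentic as the real one. The relay must split its link between the two, and no code has rate above $n/2$.

In this shallow network a relay has only two candidates. In a deep network it also inherits the candidates of its upstream neighbours, and their number must be controlled. Our code labels each packet with a \emph{seed}, from which the relay derives a verification key. Packets are mixed only with packets bearing the same seed, so the stream with Alice's seed stays clean. Two tests limit the number of seeds.

\textbf{Interpolation test:} A secret is a polynomial of degree at most $L=\lfloor1/(1-\lambda)\rfloor$, and a seed must be accompanied by most of the polynomial's value at that seed. Producing $L$ seeds besides Alice's would nearly determine the secret. So at most $L$ seeds pass.

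\textbf{Neighbour test:} After receiving its inputs, a relay $u$ publishes its secret. Its downstream neighbour $v$ combines the two leaky secrets into one nearly uniform key, and checks the seeds that $u$ forwarded. Calvin had to supply those seeds before the publication. So only Alice's seed passes through an honest neighbour, and taking one seed from each neighbour leaves at most $z+1$.

\section{Definitions and Network Model}\label{sec:model}
\subsection{Definitions}
We write $[k]=\{1,\dots,k\}$, and logarithms are binary. For a directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$ and a set $Z$ of nodes, $\mathcal G_Z$ is the graph with $Z$ deleted. Asymptotic notation refers to the blocklength $N$, with the network, $z$ and $\lambda$ fixed.

\subsection{Network Model}
\textbf{Network:} The graph is acyclic. The source $v_0$ has no incoming edges, and the destinations $t\in\mathcal D$ have no outgoing edges. All other nodes are \emph{relays}. Every edge carries one packet of $N$ bits. The erasure bound is
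\[
r=\min_{Z}\ \min_{t\in\mathcal D}\ \text{min-cut}(v_0,t;\mathcal G_Z),
\]
where $Z$ ranges over sets of at most $z$ relays. We assume $r\ge1$.

\textbf{Shared secrets:} Each node $v\neq v_0$ shares a uniform string $K_v\in\{0,1\}^s$ with Alice. The secrets and the message $M$, which is uniform on $2^{NR}$ values, are mutually independent. The code designer chooses $s$.

\textbf{Code:} As in~\cite{tjbk}, each node acts once, after all its upstream neighbours. Its outputs are arbitrary functions of its incoming packets, its secret, and finitely many private coins. Alice uses $M$, all the secrets, and her coins. The code may depend on the network.

\textbf{Adversary model:} Calvin is computationally unbounded. He chooses a set $Z$ of at most $z$ relays, learns their secrets, and decides their outputs. He knows the code and the message, sees every packet when it is sent, and chooses the topological order in which nodes act. He cannot predict the coins of honest nodes.

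\textbf{Leakage:} Fix $\lambda\in[0,1)$. For each honest relay $v$, Calvin may ask at most $\lambda s$ yes/no questions about $K_v$. A question is an arbitrary function of one secret, and may be chosen using everything he has seen, including answers about other secrets. The leakage is \emph{early} if all questions are asked before Alice acts. It is \emph{late} if they may be asked at any time. The destinations' secrets do not leak.

\textbf{Code metrics:} $P_e$ is the maximum, over Calvin's strategies, of the probability that some destination fails to output $M$. The capacities $\Ce$ and $\Cl$ are the suprema of the rates $R$ attainable with $N\to\infty$ and $P_e\to0$. By the erasure outer bound~\cite[Theorem 2]{tjbk}, $\Cl\le\Ce\le r$.

\section{Main Results}\label{sec:main}
Throughout, let
\[
L=\Big\lfloor\frac1{1-\lambda}\Big\rfloor,\qquad m=\min\{z+1,L\}.
\]
We first state achievability under early leakage.

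\begin{theorem}\label{thm:ach}
For every network, every $z$ and every $\lambda<1$, we have $\Ce\ge r/m$. Specifically, there are codes with
\begin{itemize}
\item $R=r/m-O(N^{-1/2})$,
\item $P_e=N^{-\Omega(1)}$,
\item $s=O(\sqrt N)$,
\item running time polynomial in $N$ at every node.
\end{itemize}
\end{theorem}

The converse allows nonlinear randomized codes and secrets of any length.

\begin{theorem}\label{thm:conv}
For every $r\ge1$, $z\ge1$ and $\lambda<1$, there is a network with one destination and erasure bound $r$ in which $\Ce\le(r+m-1)/m$.
\end{theorem}

Hence the smallest capacity among networks with erasure bound $r$ lies in $[r/m,\,r/m+1)$, and
\[
\inf_{\text{networks}}\frac{\Ce}{r}=\frac1{\min\{z+1,\lfloor1/(1-\lambda)\rfloor\}}.
\]
In particular, for each $z\ge1$, the erasure bound survives early leakage in all networks if and only if $\lambda<1/2$. The next two results give the corresponding threshold for late leakage.

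\begin{theorem}\label{thm:lateach}
For every network and every $z$, if $\lambda<1/(r+1)$ then $\Cl=r$. This is achieved by polynomial-time codes with $s=O(\sqrt N)$.
\end{theorem}

\begin{theorem}\label{thm:lateconv}
For every $r\ge1$ there is a network with $2r$ destinations whose erasure bound for $z=2r$ equals $r$, and in which $\Cl\le r-\frac12$ for all $\lambda\ge1/(r+1)$. The attack uses leakage from only one secret.
\end{theorem}

\section{Coding with Leaky Secrets}\label{sec:code}
This section describes the code for Theorem~\ref{thm:ach}. Put
\[
h=\lceil\sqrt N\rceil,\qquad s=(L+1)h,\qquad \gamma=1-\lambda-\frac1{L+1}>0,
\]
so that $\lambda s+h=s-\gamma s$. Let $F=\mathbb F_q$, where $q$ is a power of two and $N^2\le q<2N^2$. Bit strings of a fixed length are padded and read as vectors over $F$. Number the nodes other than the source $1,\dots,\nu$ in topological order.

\begin{mydef}[Tag]
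For $y\in F^k$ with $k\le N$ and $\beta,d\in F$, let $\psi(y;\beta,d)=d+\sum_{l=1}^k y_l\beta^l$.
\end{mydef}

Counting roots gives the following fact.
\begin{equation}\label{eq:roots}
\text{If } y\ne0 \text{ and } c\in F,\text{ then } \psi(y;\beta,0)=c \text{ for at most } N \text{ values of }\beta.
\end{equation}

We use the following result of Li~\cite[Theorem 1.3]{li}, which builds on~\cite{cz}. For an absolute constant $c_0$ and $k\ge\log^{c_0}s$, there is a polynomial-time function $\Ext$ of two $s$-bit strings, with $k^{\Omega(1)}$ output bits, whose output is within statistical distance $s^{-\Omega(1)}$ of uniform whenever its inputs are independent and each has min-entropy at least $k$. We take $k=\gamma s/2$ and keep $2\log q$ output bits. For relays $u,v$ joined by an edge $(u,v)$, the \emph{pair key} is $J_{uv}=\Ext(K_u,K_v)\in F^2$.

\begin{mydef}[Ticket]
Read the secret $K_v$ of a relay as a polynomial of degree at most $L$ over $\mathbb F_{2^h}$. For $x\in\mathbb F_{2^h}$, split the $h$ bits of $K_v(x)$ into a key $S_v(x)\in F^{r+2}$ and a \emph{check string} $y_v(x)$ made of the remaining bits. Alice draws a uniform \emph{seed} $x_v\in\mathbb F_{2^h}$. The ticket for $v$ is
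\[
T_v=\big(x_v,\ y_v(x_v),\ (\psi(x_v;J_{uv}))_u\big),
\]
where $u$ ranges over the relays with an edge to $v$.
\end{mydef}

The \emph{session key} $(\beta_v,d_{v,0},\dots,d_{v,r})$ of a relay is $S_v(x_v)$. A destination has an empty ticket, and its session key is the first $(r+2)\log q$ bits of its secret.

\textbf{Source encoder:} Write $M$ as an $r\times\rho$ matrix over $F$. Let $X_{\nu+1}=[\,I_r\mid M\,]$, and let $\Gamma_{\nu+1}$ be the empty string. For $v=\nu,\dots,1$, put
\[
\Gamma_v=\big(T_v,\ \psi(\Gamma_{v+1};\beta_v,d_{v,0}),\ \Gamma_{v+1}\big),
\]
and form $X_v$ by appending one column to $X_{v+1}$. Its $i$-th entry is the tag of the $i$-th row of $X_{v+1}$ under $(\beta_v,d_{v,i})$. Thus the tags of each node protect the tickets and tags of all later nodes.

An \emph{item at level $v$} is a pair $(\Gamma,w)$, where $\Gamma$ has the format of $\Gamma_v$ and $w$ has the length of a row of $X_v$. Its \emph{coefficient vector} is $(w_1,\dots,w_r)$. It is \emph{genuine} if $\Gamma=\Gamma_v$ and $w$ is in the row space of $X_v$. Write $\Gamma=(T,\tau,\Gamma')$ and $w=(w',\tau')$. The \emph{remainder} $(\Gamma',w')$ is an item at level $v+1$, and taking remainders preserves genuineness. The item is \emph{valid} under a key $(\beta,d_0,\dots,d_r)$ if
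\begin{equation}\label{eq:valid}
\tau=\psi(\Gamma';\beta,d_0)\qquad\text{and}\qquad
\tau'=\psi\Big(w';\beta,\sum_{i=1}^r w_id_i\Big).
\end{equation}
Genuine items are valid under the session key.

A packet entering $v$ has $m$ slots, each empty or holding an item at level $v$, and $s$ bits for the sender's secret. We take $\rho$ as large as fits in $N$ bits. On each edge $(v_0,v)$, Alice sends the single item $(\Gamma_v,cX_v)$ for a fresh uniform $c\in F^r$.

\textbf{Screen-and-encode at relays:} An honest relay $v$ proceeds as follows.
\begin{enumerate}
\item Call an incoming item with seed $x$ \emph{admissible} if its check string is $y_v(x)$ and, when it comes from a relay $u$, the entry for $u$ in its ticket equals $\psi(x;\Ext(\hat K_u,K_v))$. Here $\hat K_u$ is the secret announced in the same packet.
\item Each upstream neighbour \emph{nominates} the seed of its first admissible item, if it has one. Nominated seeds are \emph{live}. If there are more than $m$, keep any $m$.
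\item For each live seed $x$, collect the remainders of all incoming items that have seed $x$ and are valid under $S_v(x)$.
\item For each nonempty collection and each outgoing edge, form one item. Its string is that of the first remainder in the collection. Its vector is a linear combination of all vectors in the collection, with fresh uniform coefficients. Take further remainders to reach the level of the receiving node.
\item Send these items together with $K_v$.
\end{enumerate}

\textbf{Decoder:} A destination keeps the items that are valid under its session key. If their coefficient vectors span $F^r$, it solves for $M$.

The analysis rests on three lemmas, proved in Appendix~\ref{app:lem}. Each conclusion holds with probability $1-N^{-\Omega(1)}$ against every strategy with early leakage.

\begin{lemma}\label{lem:few}
The items reaching an honest relay $v$ contain at most $L-1$ distinct seeds other than $x_v$ with a correct check string.
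\end{lemma}

\begin{lemma}\label{lem:clean}
If an item reaching an honest node $v$ is valid under the session key of $v$, then its remainder is genuine.
\end{lemma}

\begin{lemma}\label{lem:pair}
If $u$ and $v$ are honest relays, then every admissible item that $v$ receives from $u$ has seed $x_v$.
\end{lemma}

\section{Discussion and Conclusion}\label{sec:disc}
We found the exact worst-case fraction of the erasure bound that survives early leakage at the relays, and the exact worst-case threshold for late leakage. We close with the role of the assumptions.

\begin{itemize}
\item \emph{Leaky destinations.} The three lemmas apply equally to a destination that is given a ticket and screens its inputs like a relay. For $\lambda<1/2$, only the true seed is live. For larger $\lambda$, suppose each destination is reached by $2z+1$ internally disjoint paths through distinct upstream neighbours. Then the true seed gets at least $z+1$ nominations, and any other seed gets at most $z$. In both cases Theorem~\ref{thm:ach} remains true when the destinations' secrets also leak.

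\item \emph{Separate leakage and knowledge.} Lemma~\ref{lem:pair} needs each question to concern a single secret. Our code also uses the topology and unpredictable mixing coefficients. The scheme in~\cite{tjbk} is presented without these last two requirements.

\item \emph{Late leakage.} Theorem~\ref{thm:lateconv} uses $z=2r$. We have not determined the threshold for fixed $z$ and large $r$, or the worst-case capacity above the threshold.
\end{itemize}

\appendices
\section{Proofs of Lemmas~\ref{lem:few}--\ref{lem:pair}}\label{app:lem}
Fix the message and Calvin's coins. Once all other secrets and coins are fixed, the execution before an honest relay $v$ acts depends on $K_v$ only through
\begin{enumerate}
\item[(i)] the at most $\lambda s$ answers about $K_v$;
\item[(ii)] the pair keys involving $v$, which have $O(\log N)$ bits in total;
\item[(iii)] the $h$-bit value $K_v(x_v)$.
\end{enumerate}
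Also, every node receives $O(1)$ items.

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Fix all randomness except $K_v$. The data (i)--(iii) take at most $2^{s-\gamma s+O(\log N)}$ values, and each value determines the input of $v$. Fix one value, and choose $L$ incoming items with distinct seeds other than $x_v$. There are $O(1)$ such choices. If all $L$ check strings are correct, then $K_v$ has a prescribed value at $x_v$ and one of $q^{r+2}$ values at each of $L$ other points. By interpolation, at most $q^{(r+2)L}=2^{O(\log N)}$ secrets qualify. Summing and dividing by $2^s$ bounds the failure probability by $2^{-\gamma s+O(\log N)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
Suppose first that the session key of $v$ is uniform and affects the execution only through the $r+1$ tags that Alice computes with it. This is the case for a destination. Neither $\Gamma_{v+1}$ nor $X_{v+1}$ depends on that key, and the tags are masked by the independent pads $d_{v,i}$. So $\beta_v$ is independent of these tags and of the input of $v$.

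Consider an item with a non-genuine remainder and coefficient vector $c$. Then $\Gamma'-\Gamma_{v+1}\neq0$ or $w'-cX_{v+1}\ne0$. Subtract from the corresponding equation in~\eqref{eq:valid} the same equation for the genuine item $(\Gamma_v,cX_v)$. The pads cancel, and~\eqref{eq:roots} applies. The failure probability is therefore at most some $\eta=O(N/q)=O(1/N)$.

Now let $v$ be a relay, and fix all randomness except $K_v$ and $x_v$. Let $\Lambda$ consist of (i) and (ii). Because the leakage is early, $\Lambda$ is a function of $K_v$ alone. Given $\Lambda$, the secret is uniform on some set $\mathcal K$, and $x_v$ is uniform and independent of it. Counting the values of $\Lambda$ gives
\[
\Pr\big[|\mathcal K|<2^h\big]\le2^{\lambda s+O(\log N)}\,2^{h-s}=2^{-\gamma s+O(\log N)}.
\]

Fix a value of $\Lambda$ with $|\mathcal K|\ge2^h$. For any pair $(x,U)\in\mathbb F_{2^h}^2$, we can run the execution until $v$ acts with $(x,U)$ in place of $(x_v,K_v(x_v))$. Let $\mathcal B$ be the set of pairs for which the conclusion fails. When $U$ is uniform, the session key is uniform and independent of the check string. So the first part gives $|\mathcal B|\le\eta2^{2h}$.

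Let $p$ be the true conditional law of $(x_v,K_v(x_v))$. Two distinct secrets agree at no more than $L$ points, so
\[
\sum_{x,U}p(x,U)^2\le2^{-h}\Big(\frac1{|\mathcal K|}+\frac{L}{2^h}\Big)\le(L+1)2^{-2h}.
\]
By the Cauchy--Schwarz inequality, $p(\mathcal B)\le\sqrt{(L+1)\eta}=O(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Fix all randomness except $K_u$ and $K_v$. Let $\Lambda$ consist of the data (i)--(iii) for both relays, with $J_{uv}$ omitted. Each component of $\Lambda$ is a function of the earlier components and of one of the two secrets. Hence, given $\Lambda$, the pair $(K_u,K_v)$ is uniform on a product set $\mathcal K_u\times\mathcal K_v$.

For each fixed $K_v$, the possible sets $\mathcal K_u$ partition $\{0,1\}^s$ into at most $2^{s-\gamma s+O(\log N)}$ parts. Thus $|\mathcal K_u|<2^{\gamma s/2}$ has probability at most $2^{-\gamma s/2+O(\log N)}$, and the same holds for $\mathcal K_v$. Outside these events, $J_{uv}$ is $N^{-\Omega(1)}$-close to uniform given $\Lambda$.

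Since $v$ acts after $u$, neither secret has been published when $u$ receives its input. That input is therefore a function of $\Lambda$ and the single tag $\psi(x_v;J_{uv})$. If $J_{uv}$ were uniform, then by~\eqref{eq:roots}, with probability $1-O(N/q)$, no ticket for $v$ in this input would have both a seed $x\ne x_v$ and the entry $\psi(x;J_{uv})$ for $u$. For the true $J_{uv}$, this probability changes by at most $N^{-\Omega(1)}$. Finally, $u$ announces its true secret, and every ticket it sends to $v$ is copied from its input.
\end{proof}

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
\begin{proof}
The strings $\Gamma_v$ and the announced secrets have $O(\sqrt N)$ bits. Hence $\rho\log q=N/m-O(\sqrt N)$, which gives the rate. Every operation takes polynomial time.

Call an honest node \emph{safe} if the conclusions of Lemmas~\ref{lem:few}--\ref{lem:pair} hold for its input. This is decided before the node tosses its coins. With probability $1-N^{-\Omega(1)}$, all honest nodes are safe.

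At a safe relay $v$, at most $L$ seeds are nominated, by Lemma~\ref{lem:few}. Honest neighbours, including Alice, nominate only $x_v$, so at most $z+1$ seeds are nominated. No seed is therefore dropped in step 2. If $v$ receives a genuine item from an honest neighbour, that item is admissible, $x_v$ is live, and the item's remainder joins the collection for $x_v$. By Lemma~\ref{lem:clean}, this collection contains only genuine remainders. The items formed from it are genuine. We call these items, and Alice's, \emph{designated}.

Fix a destination and $r$ edge-disjoint paths to it in $\mathcal G_Z$. Reveal the honest transmissions one edge at a time, and stop if an unsafe node is about to act. Attach a vector in $F^r$ to each path. Initially the $i$-th path has the $i$-th unit vector. Afterwards it has the coefficient vector of the designated item on its most recently revealed edge. This item exists by induction along the path.

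When the next edge of a path is revealed, its vector $c$ becomes $\alpha c+c'$, where $\alpha$ is uniform and independent of $c'$ and of the current $r$ vectors. If those vectors are linearly independent, their new determinant has degree one in $\alpha$, and vanishes with probability $1/q$. A union bound over edges and destinations shows that independence is lost with probability at most $|\mathcal D||\mathcal E|/q$.

Otherwise, and if all honest nodes are safe, each destination receives $r$ genuine items with independent coefficient vectors. Every item it keeps has a genuine remainder, so it recovers $M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}
Both converses use two sampling procedures. The first is rejection sampling, as used for channel simulation in~\cite{hjmr}.

\begin{lemma}\label{lem:sample}
Let $B\ge1$. With $\lfloor\log B\rfloor$ questions about a secret $k$, Calvin can do either of the following.
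\begin{enumerate}
\item[(a)] Suppose he knows a distribution $\pi$ and numbers $0\le W(a|k)\le B\pi(a)$ with $\sum_aW(a|k)\le1$ for all $k$. Then he can produce a random output that equals each $a$ with probability at least $W(a|k)/4$.
\item[(b)] Suppose that, after asking the questions, he learns a set of at most $B$ strings that contains $k$ and does not depend on his choice of questions. Then he can output $k$ with probability at least $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=2^{\lfloor\log B\rfloor}$, so that $B/2<D\le B$.

(a) Calvin draws $a_1,\dots,a_D$ from $\pi$ and $\xi_1,\dots,\xi_D$ uniformly from $[0,1]$, all independently. He asks for the first index $i$ with $\xi_i<W(a_i|k)/(B\pi(a_i))$, or for the index $1$ if there is none, and outputs $a_i$. Each trial succeeds with probability at most $1/B\le1/D$. So the output is $a$ with probability at least
\[
\frac{W(a|k)}B\sum_{i=0}^{D-1}\Big(1-\frac iD\Big)\ge\frac{D\,W(a|k)}{2B}\ge\frac{W(a|k)}4 .
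\]

(b) He asks for $f(k)$, where $f$ is a uniformly random function into $[D]$. He then guesses uniformly among the members of the set with this hash value. The number $Y$ of wrong matches has mean less than $2$. By Jensen's inequality, $\mathbb E[1/(1+Y)]\ge1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
For $m=1$ this is the erasure outer bound, so let $m\ge2$.

\emph{Network.} Put $n=r+m-1$. Alice has $n$ parallel edges to each of $m$ hubs $a_1,\dots,a_m$. Each of the relays $b_1,\dots,b_n$ has one edge from every hub and one edge to the destination. There are also $z+1-m$ bypass relays, each with $n$ edges from Alice and $n$ edges to the destination.

Delete at most $z$ relays. If a bypass survives, the min-cut is at least $n$. Otherwise at most $m-1$ other relays are deleted, so a hub and at least $r$ of the $b_j$ survive. Deleting all bypasses and $m-1$ of the $b_j$ leaves exactly $r$. So the erasure bound is $r$.

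\emph{Light and heavy packets.} Fix a code. A \emph{run} $\omega$ consists of the message, all secrets, and the coins of Alice and the hubs. Let $P$ be its law. Write $K_j$ for the secret of $b_j$, and $A_j$ for the $m$ packets that honest hubs would send to $b_j$. Let $P_j$ be the law of $(K_j,A_j)$. Put $\theta=2^{s/m}$ and $B=\theta^{m-1}$. Since $m\le L$, we have $\log B\le\lambda s$.

Call $(k,a)$ \emph{light} for $j$ if $P_j(a|k)\le\theta P_j(a)$, and \emph{heavy} otherwise. A heavy pair has $P_j(k|a)>\theta2^{-s}=1/B$. So each $a$ is heavy with at most $B$ secrets.

Each run gives a pattern of $n$ types, one for each pair $(K_j,A_j)$. Fix the most likely pattern, and let $E$ be the event that it occurs. Then $P(E)\ge2^{-n}$. Let $\tilde P=P(\,\cdot\mid E)$, and let $\tilde P_j$ be the law of $(K_j,A_j)$ under $\tilde P$.

\emph{Ideal experiments.} For $i\in[m]$, define $Q_i$ as follows. Draw a run from $\tilde P$ and put $A_j^i=A_j$. For all $j$ and all $l\ne i$, draw $A_j^l$ independently from $\tilde P_j(\cdot|K_j)$. On its edge from $a_l$, relay $b_j$ receives the $l$-th component of $A_j^l$. It applies the code and sends $Y_j$. The bypasses send zeros. We show that the destination decodes reliably in each $Q_i$, by comparison with a real attack.

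\emph{Attack.} Calvin corrupts the bypasses and all hubs except $a_i$, which is $z$ relays. He acts independently for each $j$.

If the fixed type of $j$ is light, he uses Lemma~\ref{lem:sample}(a) to generate $(A_j^l)_{l\neq i}$. Here $\pi$ is the product of $m-1$ copies of the law of $A_j$, and
\[
W\big((a^l)_{l\ne i}\,\big|\,k\big)=\prod_{l\ne i}P_j(a^l|k)\,\mathbf 1\{(k,a^l)\text{ is light}\}\le B\,\pi\big((a^l)_{l\ne i}\big).
\]

If the type is heavy, he uses Lemma~\ref{lem:sample}(b). He observes the packets of $a_i$ and computes the honest packets of the other hubs, so he knows $A_j$. He guesses $K_j$ among the secrets that are heavy with $A_j$. He then samples the $A_j^l$ independently from $P_j$, conditioned on his guess.

In both cases all questions are asked before Alice acts. The corrupted relays then send their packets as in $Q_i$.

Consider a run $\omega\in E$ together with values $a_j^l$, $l\ne i$, of the fixed types. In the attack, this outcome has probability at least
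\begin{equation}\label{eq:dom}
4^{-n}P(\omega)\prod_{j}\prod_{l\ne i}P_j(a_j^l|K_j).
\end{equation}
Fix $\eta\in(0,1)$, and call $k$ \emph{good} for $j$ if $P(E|K_j=k)\ge\eta2^{-n}$. By Bayes' rule, $K_j$ fails to be good with $\tilde P$-probability at most $\eta$. For good $k$, the law $\tilde P_j(\cdot|k)$ is supported on the fixed type and is at most $(2^n/\eta)P_j(\cdot|k)$. Also $\tilde P(\omega)\le2^nP(\omega)$. Given an outcome, the error probability is the same in $Q_i$ and in the attack. Comparing with~\eqref{eq:dom}, the error probability in $Q_i$ is at most
\[
\epsilon:=n\eta+8^n(2^n/\eta)^{nm}P_e .
\]

\emph{Rate bound.} Let $\mathbf K$ denote all the secrets. Since $D(\tilde P\|P)\le n$, the chain rule for divergence gives $H(M|\mathbf K)\ge NR-n$ in $Q_i$. Given the run, the $Y_j$ are independent, and the law of $Y_j$ depends only on $(K_j,A_j^i)$. By Fano's inequality,
\begin{align*}
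(1-\epsilon)NR-n-1&\le I(\omega;Y_1,\dots,Y_n\mid\mathbf K)\\
&\le\sum_j\big[H(Y_j|K_j)-H(Y_j|K_j,A_j^i)\big]
=\sum_jI(A_j^i;Y_j\mid K_j).
\end{align*}
For each $j$, the law of $(K_j,A_j^1,\dots,A_j^m,Y_j)$ is the same in all the $Q_i$, and $A_j^1,\dots,A_j^m$ are independent given $K_j$. Therefore
\[
\sum_{i=1}^mI(A_j^i;Y_j\mid K_j)\le I(A_j^1,\dots,A_j^m;Y_j\mid K_j)\le N .
\]
Summing over $i$ gives $m\big[(1-\epsilon)NR-n-1\big]\le nN$. Let $N\to\infty$ and $P_e\to0$, and then let $\eta\to0$. We obtain $R\le n/m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lateach}}
\begin{proof}
Take $h=\lceil\sqrt N\rceil$, $F=\mathbb F_{2^h}$ and $K_v=(\beta_v,d_{v,1},\dots,d_{v,r})$, so that $s=(r+1)h$. Form the matrices $X_v$ as in Section~\ref{sec:code}. A packet is a single vector $w$. There are no tickets, and no secrets are published. Each node keeps the vectors that pass the second test in~\eqref{eq:valid}, and relays forward random combinations of their remainders. The rate is $r-O(N^{-1/2})$.

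Fix an honest node $v$ and all randomness except $K_v$. The input of $v$ is determined by the last column of $X_v$ and the answers about $K_v$. Together these take at most $2^{rh+\lambda s}$ values. Fix one. As in Lemma~\ref{lem:clean}, at most $O(N)$ values of $\beta_v$ let a vector with a non-genuine remainder pass. The column and $\beta_v$ determine $K_v$. So such a vector passes with probability at most $O(N)\,2^{\lambda s-h}$, which tends to zero because $\lambda(r+1)<1$. The rank argument of Appendix~\ref{app:ach} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lateconv}}
\begin{proof}
\emph{Network.} There are relays $p_1,\dots,p_r$, $b$ and $b'$. For each $\alpha=(j,\sigma)\in[r]\times\{1,2\}$ there are two further relays $g_\alpha,a_\alpha$ and a destination $t_\alpha$. The single edges are
\[
v_0\to p_j,\quad p_j\to a_{(j,\sigma)},\quad a_\alpha\to b,\quad b\to b',\quad b'\to t_\alpha,\quad p_i\to t_{(j,\sigma)}\ \ (i\ne j).
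\]
There are $r$ parallel edges for each of
\[
v_0\to g_\alpha,\quad g_\alpha\to a_\alpha,\quad g_\alpha\to t_\alpha,\quad a_{\alpha'}\to t_\alpha\ \ (\alpha'\ne\alpha).
\]
A flow of value $r$ reaches $t_\alpha$ through each of $2r+1$ disjoint sets of relays. These are $\{g_{\alpha'},a_{\alpha'}\}$ for $\alpha'\ne\alpha$, the set $\{g_\alpha\}$, and the set $\{p_1,\dots,p_r,a_\alpha,b,b'\}$. Any $2r$ deletions miss one of them. Deleting
\[
Z_\alpha=\{g_\alpha\}\cup\{a_{\alpha'}:\alpha'\ne\alpha\}
\]
leaves only $r$ edges into $t_\alpha$. So the erasure bound for $z=2r$ is $r$.

\emph{Light and heavy packets.} Fix a code. A run now consists of the message, all secrets, and all coins except those of $b$. Let $P$ be its law. Let $\Omega$ be the run without the message and Alice's coins, and put $K=K_b$.

Let $A_j$ consist of all outputs of $p_j$, together with the packets that $a_{(j,1)}$ and $a_{(j,2)}$ would send to $b$ if they were honest and received zeros from $g_{(j,1)}$ and $g_{(j,2)}$. Given $\Omega$, the tuple $A_j$ is a function of the packet on $v_0\to p_j$, so it takes at most $2^N$ values. Write $A_{<j}=(A_1,\dots,A_{j-1})$, and define $A_{\le j}$ similarly.

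Put $\theta=2^{s/(r+1)}$, so that $\log\theta\le\lambda s$. Call a run \emph{$j$-light} if
\[
P(A_j\mid K,A_{<j})\le\theta\,P(A_j\mid A_{<j}),
\]
and \emph{heavy} if it is not $j$-light for any $j$. Multiplying the $r$ reversed inequalities shows that a heavy run has
\begin{equation}\label{eq:heavy}
P(K\mid A_{\le r})>\theta^r2^{-s}=1/\theta .
\end{equation}
One of these $r+1$ events, say $E$, has probability at least $1/(r+1)$. Let $j$ be its index, with $j=1$ if it is the heavy event.

\emph{Ideal experiment.} Draw $(K,A_{<j})$ from its law. Then draw two runs $\omega^1,\omega^2$ independently, conditioned on these values. Call this law $Q$. By Jensen's inequality,
\begin{equation}\label{eq:both}
Q(\omega^1\in E,\ \omega^2\in E)\ge(r+1)^{-2}.
\end{equation}
For $\sigma=1,2$, give $b$ the packet of $a_{(j,\sigma)}$ recorded in $A_j(\omega^\sigma)$, and put zeros on its other incoming edges. Using $K$ and fresh coins, $b$ outputs one packet $Y$.

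Let $\hat M^\sigma$ be the estimate of $t_{(j,\sigma)}$ in the following situation. The relay $b'$ receives $Y$, the edges from $Z_{(j,\sigma)}$ to the destination carry zeros, and the outputs of the $p_i$ and the remaining secrets and coins are those of $\omega^\sigma$. Let $M^\sigma$ and $\Omega^\sigma$ denote the corresponding parts of $\omega^\sigma$.

\emph{Attack.} Fix $\sigma$, and let the real run play the role of $\omega^\sigma$. Calvin corrupts $Z_{(j,\sigma)}$, makes $g_{(j,\sigma)}$ send zeros, and lets $a_{(j,\sigma)}$ act before the other $a_\alpha$. He observes the outputs of $a_{(j,\sigma)}$ and of the $p_i$, and can simulate every other $a_\alpha$. So he knows $A_{\le r}$. He now generates a substitute for $A_j(\omega^{3-\sigma})$.

If $E$ is the $j$-light event, he uses Lemma~\ref{lem:sample}(a) with $B=\theta$ and $\pi=P(\cdot|A_{<j})$. He takes $W(\cdot|k)$ to be $P(\cdot|k,A_{<j})$ restricted to $j$-light values. His questions depend on $A_{<j}$, which is where late leakage is needed.

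If $E$ is the heavy event, he applies Lemma~\ref{lem:sample}(b) to the at most $\theta$ secrets that satisfy~\eqref{eq:heavy}. He then samples from the law of $A_1$, conditioned on his guess.

The relay $a_{(j,3-\sigma)}$ sends $b$ its packet from the substitute, and all other corrupted edges carry zeros. Any real run and substitute that can arise from two runs in $E$ occur in this attack with at least a quarter of their probability under $Q$. Hence
\[
Q(\omega^1\in E,\ \omega^2\in E,\ \hat M^\sigma\ne M^\sigma)\le4P_e\qquad(\sigma=1,2).
\]
Together with~\eqref{eq:both}, this gives
\begin{equation}\label{eq:lower}
Q(\hat M^1=M^1,\ \hat M^2=M^2)\ge(r+1)^{-2}-8P_e .
\end{equation}

\emph{Rate bound.} In a single run, $M$ is uniform and independent of $\Omega$, and $A_{<j}$ takes at most $2^{(j-1)N}$ values given $\Omega$. So
\[
\mathbb E\Big[\max_\mu P(M=\mu\mid\Omega,A_{<j})\Big]\le2^{(j-1-R)N}.
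\]
For $\eta>0$, Markov's inequality shows that this maximum exceeds $2^{(j-1-R+\eta)N}$ with probability at most $2^{-\eta N}$.

In $Q$, condition on $(\Omega^1,\Omega^2,A_{<j})$. The messages are then independent, and $M^\sigma$ has law $P(\cdot\mid\Omega^\sigma,A_{<j})$. The pair $(\hat M^1,\hat M^2)$ is a function of $Y$ and of the tuples $A_i(\omega^1),A_i(\omega^2)$ for $i>j$. It therefore takes at most $2^{(2(r-j)+1)N}$ values. It follows that
\[
Q(\hat M^1=M^1,\ \hat M^2=M^2)\le2\cdot2^{-\eta N}+2^{(2r-1-2R+2\eta)N}.
\]
If $R>r-\frac12$, the right side tends to zero for small $\eta$. By~\eqref{eq:lower}, $P_e$ then cannot tend to zero.
\end{proof}

\section{Table of Notations}
\begin{center}
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\
\hline
$z$, $r$ & number of corrupted relays, erasure bound\\
$N$, $s$ & bits per packet, bits per secret\\
$\lambda$ & leaked fraction of each relay's secret\\
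$L$, $m$ & $\lfloor1/(1-\lambda)\rfloor$, $\min\{z+1,L\}$\\
$K_v$, $J_{uv}$ & secret of $v$, pair key of $u$ and $v$\\
$x_v$, $T_v$ & seed and ticket for $v$\\
$\Gamma_v$, $X_v$ & nested tickets and tagged message matrix at level $v$\\
\hline
\end{tabular}
\end{center}

\end{document}
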